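# Complete Invasion of Cooperators in a Spatial Prisoner's Dilemma with a Larger Update Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-shot prisoner's dilemma on the infinite square lattice, where all agents simultaneously imitate the best-paid agent in sight and ties go to defection. We prove that defectors can die out completely if agents see farther than they play. Let each agent play with its four nearest neighbors and see all agents within $\rho$ steps. Then every finite group of defectors in a cooperating population is eliminated if and only if $\rho\ge3$ and $4R>3T+P$. For the same payoffs and all $\rho$ above an absolute constant, cooperators placed independently at any sufficiently small positive frequency take over the whole lattice almost surely. If agents instead see a square of radius at least 3, and also $T+3P>3R+S$, one sufficiently large block of cooperators takes over regardless of its surroundings. In this case cooperation wins from every positive random initial frequency, and rare mutations lead from any initial state to almost full cooperation. With adapted bounds on the payoffs and the radius, the results for squares also hold for the true 5-person game.

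## 1 Introduction

The spatial prisoner's dilemma (PD) of Nowak and May [1] is a standard explanation for cooperation among agents who have no memory. Agents play with their neighbors and copy the most successful one, so that cooperators can protect each other in clusters. Schweitzer, Behera and Mühlenbein [2] classified the local payoffs of the four-neighbor version and obtained a phase diagram with five regimes. These range from coexistence to the extinction of cooperators. In none of them do the defectors disappear. The obstacle is the dilemma itself: a defector surrounded by cooperators earns the highest possible payoff.

The authors of [2] also asked what happens if the update rule uses a larger neighborhood. Their true 5-person game enlarges the set of partners but keeps the five-cell update rule. Later theory suggests that the other enlargement should harm cooperation. On a ring, with imitation of the best average payoff, cooperators form a stable majority [3], but Mengel [4] showed that only defection is stable once agents look beyond their partners. Under weak selection, cooperation is easiest when the interaction and replacement graphs coincide [5]. On the other hand, wider observation favors efficient conventions in coordination games [6], and it can raise the level of cooperation in simulations of a stochastic PD [7].

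A complete takeover by cooperators has been proved for death-birth updating with weak selection in three or more dimensions [8]. For imitation of the best, the takeover theorem of Foxall and Lanchier [9] for general dimension (with asynchronous updates) excludes the PD. Recent exact results for the deterministic game describe the spread of one defector [10].

In this paper we show that a larger update neighborhood creates the missing regime, the *complete invasion of cooperators*. To our knowledge, this is the first proof of such a regime for imitation of the best in a strict two-dimensional PD. The mechanism is that an isolated defector is copied by everyone who sees it. It thereby loses its advantage, and prevents the defectors around it from becoming isolated.

Sect. 2 defines the model, and Sect. 3 turns the mechanism into an estimate that holds for arbitrary configurations. In Sect. 4 we find the exact condition for the elimination of finite groups of defectors. Under that condition and for a large update radius, we also prove that sufficiently rare cooperators take over. Sect. 5 treats square update neighborhoods, where a second payoff condition gives takeover from every positive initial frequency. Sect. 6 adds mutations.

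## 2 Model of play and imitation

### 2.1 Lattice and payoffs

Each site of $\mathbb Z^2$ holds one agent. In generation $t$ the cooperators form the set $C_t$ and the defectors form its complement $D_t$. Distances are measured by $|x|=|x_1|+|x_2|$, and $e_1,e_2$ are the coordinate vectors. We write
$$\Diamond_r=\{x:|x|\le r\},\qquad \Box_r=\{x:|x_1|,|x_2|\le r\}.$$

The payoffs satisfy $T>R>P>S$ and $2R>T+S$. In the *basic game*, the partners of an agent are its four nearest neighbors. If $s$ of them cooperate, a cooperator and a defector earn, respectively,
$$a_1^s=\frac{sR+(4-s)S}{4},\qquad a_0^s=\frac{sT+(4-s)P}{4}.$$
Both payoffs increase with $s$, and $a_0^s>a_1^s$.

### 2.2 The update rule

The agent at $x$ *sees* the sites of $x+M$, where $M$ is the update neighborhood. It cooperates in the next generation exactly if all best-paid agents that it sees are cooperators. All agents update simultaneously.

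Until the end of Sect. 4 we use the basic game and $M=\Diamond_\rho$. The next state of a site then depends only on the sites within distance $\rho+1$. Apart from ties, $\rho=1$ is the model of [2]. Our main condition is
$$4R>3T+P,\qquad\text{that is,}\qquad a_1^4>a_0^3. \tag{a}$$
It describes the whole area below line (a) in the phase diagram of [2], which contains their region A. If cooperation gives a benefit $b$ at a cost $c$, it reads $b/c>4$.

A *random start with frequency $p$* means that the agents initially cooperate independently with probability $p$. Cooperators *take over* if every agent cooperates in all sufficiently late generations.

### 2.3 First insights from a single defector

Assume (a). A single defector is copied by all who see it, so $D_0=\{0\}$ gives $D_1=\Diamond_\rho$. Around a defecting diamond $\Diamond_r$ with $r\ge1$, the cooperators with $|x|\ge r+2$ earn $R$ and beat every defector. Hence all agents with $|x|\ge r+2-\rho$ cooperate next. In the cases below, every other agent sees a tip of the diamond, which earns $a_0^3>a_1^3$, and so defects. This gives
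$$
\begin{array}{ll}
\rho=1: & \{0\}\to\Diamond_1\to\Diamond_1\to\cdots\\
\rho=2: & \{0\}\to\Diamond_2\to\Diamond_1\to\{0\}\to\cdots\\
\rho\ge3: & \{0\}\to\Diamond_\rho\to\Diamond_1\to\emptyset .
\end{array}\tag{1}
$$

The last line raises three questions:

- Can several defectors survive together although one cannot?
- Can cooperators eliminate the defectors when they start as a small minority?
- Does the outcome withstand mutations?

The dynamics is not monotone, since adding cooperators may isolate a defector. So (1) alone answers none of them.

## 3 Invasion vs. retreat of defecting agents

### 3.1 The two best-paid local configurations

An agent whose partners all cooperate is called a *core* if it cooperates (a "1-center" in [9]) and a *lone defector* if it defects. Let $K_t$ and $L_t$ be the sets of cores and of lone defectors. Let $Z_t=K_t+M$ be the set of agents who see a core.

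**Lemma 1.** *Assume (a).*

*(i) If $y\in L_t$, then $y+M\subset D_{t+1}$ and $y\in D_{t+2}$.*

*(ii) $Z_t\cap D_{t+1}\subset L_t+M$.*

*(iii) $Z_t\cap L_{t+1}=\emptyset$.*

*Proof.* A lone defector earns $T$ and beats every cooperator. One generation later it sees only defectors. This proves (i). A core beats every defector who is not lone, which proves (ii). By (i) and (ii), a site of $Z_t\cap D_{t+1}$ lies in a defecting translate of $M$. It therefore has a defecting nearest neighbor, which proves (iii). ∎

### 3.2 Conditions for the retreat of a border

In this subsection we assume (a) and $\rho\ge3$. We first show that a new lone defector requires an earlier one strictly ahead of it.

**Lemma 2.** *Let $e\in\{\pm e_1,\pm e_2\}$, $z\in L_{t+2}$ and $w=z+\rho e$. If $w+\Diamond_1\subset Z_t$, then some $y\in L_t$ satisfies $|y-w|\le\rho+1$ and $(y-z)\cdot e\ge1$.*

*Proof.* Put $Y=L_t\cap(w+\Diamond_{\rho+1})$. Since $z$ sees $w$, Lemma 1(iii) gives $w\notin K_{t+1}$. So $w+\Diamond_1$ meets $D_{t+1}$, and $Y\ne\emptyset$ by Lemma 1(ii).

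Suppose that $(y-z)\cdot e\le0$ for all $y\in Y$. The only such sites in $w+\Diamond_{\rho+1}$ are $z$ and three of its neighbors. A neighbor of $z$ cannot belong to $L_t$, because it would defect at time $t+2$. Hence $Y=\{z\}$.

At time $t+1$, the site $w$ is then a tip of the defecting diamond $z+M$. Its three neighbors outside this diamond cooperate by Lemma 1(ii), so it earns $a_0^3$. The agent $z+e$ sees $w$. It sees no core, because every site that it sees lies in or next to $z+M$. As $a_0^3>a_1^3$, it defects at time $t+2$. This contradicts $z\in L_{t+2}$. ∎

**Proposition 3.** *Let $t\ge12(\rho+1)$ and $x\in D_{t_*+t}$. For each $e\in\{\pm e_1,\pm e_2\}$ there is a site $y\in D_{t_*}$ with*
$$|y-x|\le2t,\qquad (y-x)\cdot e\ge t/4 .$$

It will matter that the constants $2$ and $1/4$ do not depend on $\rho$.

*Proof.* We may take $t_*=0$ and $e=-e_1$. For $r,j\ge0$ let
$$\Omega(r,j)=\{x:|x|\le r,\ x_1\le j\}.$$
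These sets satisfy $\Omega(r,j)+\Diamond_k=\Omega(r+k,j+k)$.

Suppose that $\Omega(r,\rho+1)\subset C_0$. Put $r_n=r-n$ and $j_n=\rho+1+\lfloor n/3\rfloor$ for $n\ge0$, and $j_{-1}=j_0$. We claim that, as long as $r_n\ge\rho+1$,
$$\mathrm{A}_n:\ \ L_n\cap\Omega(r_n,j_n)=\emptyset,\qquad \mathrm{B}_n:\ \ \Omega(r_n-\rho,\,j_{n-1}-\rho)\subset C_n .$$
Statements $\mathrm A_0$ and $\mathrm B_0$ are clear. Statement $\mathrm A_1$ follows from Lemma 1(iii), since $Z_0\supset\Omega(r-1+\rho,2\rho)$. In general, $\mathrm B_n$ makes every site of $\Omega(r_n-\rho-1,\,j_{n-1}-\rho-1)$ a core, so that
$$Z_n\supset\Omega(r_n-1,\,j_{n-1}-1).\tag{2}$$

Assume $\mathrm A_n$ and $\mathrm B_n$. The agents in $\Omega(r_{n+1}-\rho,\,j_n-\rho)$ see a core by (2), and they see no lone defector by $\mathrm A_n$. This gives $\mathrm B_{n+1}$.

To obtain $\mathrm A_{n+2}$, suppose that $z\in L_{n+2}\cap\Omega(r_n-2,j_{n+2})$. Since $z\notin Z_{n+1}$, (2) for $n+1$ gives $z_1\ge j_n>\rho$. Also $z_1\le j_{n+2}\le j_{n-1}+1$. Thus $w=z-\rho e_1$ satisfies $|w|\le r_n-2-\rho$ and, because $\rho\ge3$, $w_1\le j_{n-1}-2$. By (2), $w+\Diamond_1\subset Z_n$. Lemma 2 now gives $y\in L_n$ with $|y|\le r_n-1$ and $y_1\le z_1-1\le j_n$. This contradicts $\mathrm A_n$, and the claim follows.

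Finally, let $k=\lceil t/3\rceil$, choose the origin so that $x=ke_1$, and put $r=t+\rho+k$. Statement $\mathrm B_t$ would give $x\in\Omega(k,k)\subset C_t$. So $\Omega(r,\rho+1)$ must contain an initial defector $y$. Since $t\ge12(\rho+1)$, it satisfies $x_1-y_1\ge k-\rho-1\ge t/4$ and $|y-x|\le t+\rho+2k\le2t$. ∎

## 4 Critical payoff values for the extinction of defectors

### 4.1 The exact threshold

**Theorem 1.** *For the basic game with $M=\Diamond_\rho$, the following are equivalent:*

1. *$\rho\ge3$ and $4R>3T+P$.*
2. *Every finite group of defectors in an otherwise cooperating population dies out.*
3. *A single defector in an otherwise cooperating population dies out.*

*Proof.* Assume 1. By Proposition 3, a defector at a time $t\ge12(\rho+1)$ requires two initial defectors whose first coordinates differ by at least $t/2$. This gives 2, with an extinction time linear in the width of the group. Clearly 2 implies 3.

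If (a) holds and $\rho\le2$, then 3 fails by (1). If (a) fails, suppose that $D_t$ has a unique rightmost site $y$. It earns at least $a_0^3\ge R$, so all who see it defect. Since $D_{t+1}\subset D_t+M$, the site $y+\rho e_1$ is the unique rightmost site of $D_{t+1}$. By induction, 3 fails again. ∎

For the rest of Sect. 4 we assume (a) and $\rho\ge3$.

### 4.2 Thin and sparse remnants of defectors

Two further consequences of Proposition 3 will remove the defectors left between growing domains of cooperators.

**Lemma 4.** *For each $n\ge1$ there is an integer $c_n$, depending only on $n$, with the following property. Let $W\ge12(\rho+1)$ be an integer. Suppose that every defector in $o+\Diamond_r$ lies within distance $W$ of one of $n$ horizontal or vertical lines. Then $c_nW$ generations later there is no defector in $o+\Diamond_{r-2c_nW}$.*

*Proof.* The intervals $[t/4,5t]$ with $t=8W\cdot21^i$, $0\le i\le n^2$, are disjoint. Choose $t$ such that this interval contains no distance between two of the vertical lines. Then $t\le qW$, where $q=8\cdot21^{n^2}$.

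Let $x\in o+\Diamond_{r-2t}$ defect after $t$ generations. Proposition 3 gives two of the original defectors within distance $2t$ of $x$, with horizontal separation between $t/2$ and $4t$. If both were within $W$ of vertical lines, the distance between those lines would lie in $[t/4,5t]$. So one of them is near a horizontal line, and $x$ is within $3t$ of that line.

Now repeat the argument with $3t$ in place of $W$ and the two directions exchanged. No vertical lines are left, so no defector remains in the smaller region. The two stages take at most $4q^2W$ generations. Put $c_n=5q^2$ and apply Proposition 3 to the remaining time, which is at least $W$. In each of the three stages, the radius shrinks by twice the elapsed time. ∎

The next lemma adapts the sparseness argument of Gács and of Durand, Romashchenko and Shen; see [11] for its use with cellular automata.

**Lemma 5.** *There is an absolute constant $\delta>0$ with the following property. Tile the lattice by $\ell\times\ell$ blocks, where $\ell\ge12(\rho+1)$. Suppose that at some fixed time $t_*$, for every $k$, any $k$ blocks at mutual distance greater than $100\ell$ all contain defectors with probability at most $\delta^k$. Then cooperators take over almost surely.*

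*Proof.* Count time from $t_*$. Put $t_k=1000\cdot20^k\ell$ and $\Theta_n=t_0+\dots+t_n$, with $\Theta_{-1}=0$. By Proposition 3, a defector at time $\Theta_k$ has two defecting "parents" at time $\Theta_{k-1}$. They lie within $2t_k$ of it and at least $t_k/2$ from each other.

A defector at time $\Theta_n$ therefore has a binary tree of ancestors with $2^{n+1}$ leaves at time $0$. Two leaves whose branches separate at stage $k$ are at distance at least
$$t_k/2-4\Theta_{k-1}\ge t_k/4\ge250\ell .$$
So the hypothesis applies to their blocks.

Given the block of the root, the number of choices for the blocks of all ancestors is at most
$$\prod_{k=0}^n(5t_k/\ell)^{4\cdot2^{n-k}}\le\Gamma^{2^n},\qquad \Gamma=\prod_{k\ge0}(5000\cdot20^k)^{4\cdot2^{-k}}<\infty .$$
With $\delta=(2\Gamma)^{-1/2}$, a given block contains a defector at time $\Theta_n$ with probability at most $(\Gamma\delta^2)^{2^n}=2^{-2^n}$.

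If a given agent defects at some time in $[\Theta_{n+1},\Theta_{n+2}]$, Proposition 3 gives a defector at time $\Theta_n$ in one of $O(400^n)$ blocks. The Borel–Cantelli lemma completes the proof. ∎

### 4.3 Growth and collision of cooperating domains

We define the *germs*, and their size $m$, according to the order of the lower payoffs.

| payoffs | $m$ | germ |
|---|---|---|
| $a_1^2>a_0^1$ | 3 | a center and two opposite neighbors |
| $a_1^2\le a_0^1$, $\ a_1^3>a_0^2$ | 4 | a center and three of its neighbors |
| $a_1^2\le a_0^1$, $\ a_1^3\le a_0^2$ | 5 | a center and its four neighbors |

**Lemma 6.** *If $C_0$ is a germ with center $g$, then $C_t=g+\Diamond_{r(t)}$ for all $t\ge1$, where $r(t)=1+(\rho-1)t$. If $C_0$ is any other set of at most $m$ sites, then $C_3=\emptyset$.*

*Proof.* An agent who sees both types sees an adjacent pair of different types, and hence a defector who earns at least $a_0^1$. Such an agent never copies a cooperator with at most one cooperating neighbor. It can copy one with exactly two only in the first row of the table.

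The center of a germ beats all defectors, and its other sites have one cooperating neighbor each. So $C_1=g+\Diamond_\rho$.

If $C_t=\Diamond_r$, there is no lone defector, and all agents in $\Diamond_{r+\rho-1}$ see a core. An agent with $|x|=r+\rho$ sees only cooperators on the rim. Those at the tips earn $a_1^1$. If it sees any other, which earns $a_1^2$, it also sees an adjacent defector who earns $a_0^2$. Thus $C_{t+1}=\Diamond_{r+\rho-1}$.

Now let $C_0$ not be a germ. We use the coordinates $u=x_1+x_2$ and $v=x_1-x_2$, which have equal parity. In these coordinates each agent sees a square of side $2\rho$ whose corners are sites. The agents who see $0$ but not $e_1+e_2$ form the staircase
$$E=\{u\in\{-\rho,1-\rho\},\ |v|\le\rho\}.$$
No site of $E$ has more than two neighbors in $E$.

*First row.* Up to symmetry, only $\{0,e_1,e_2\}$ can leave offspring. The defector $e_1+e_2$ earns $a_0^2$ and the others at most $a_0^1$, so $C_1=E$. The defectors with $u=-\rho-1$, $|v|\le\rho-1$, and those with $u=2-\rho$, $|v|\le\rho-2$, now earn $a_0^2$. A square that avoids them all, but contains a cooperator earning $a_1^2$, must have a corner at $(u,v)=(1-\rho,\pm(\rho-1))$. It must extend from there toward larger $u$ and larger $|v|$. Hence $|C_2|\le2$ and $C_3=\emptyset$.

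*Second row.* No cooperator has three cooperating neighbors, so $C_1=\emptyset$.

*Third row.* There is no core. At most one cooperator has three cooperating neighbors, since two would require six sites. If there is none, $C_1=\emptyset$. Otherwise we may assume that it is $0$, with neighbors $\pm e_1$ and $e_2$. One of the sites $\pm e_1+e_2$ defects, say $e_1+e_2$, and it earns at least $a_0^2$. Hence $C_1\subset E$ and $C_2=\emptyset$. ∎

**Lemma 7.** *If $D_0=\{1\le x_1+x_2\le k\}$ with $1\le k\le2\rho+1$, then $D_4=\emptyset$.*

*Proof.* A band of $k\ge2$ diagonals contains no lone defector. The agents on the two sides of its borders earn $a_0^2>a_1^2$, and all other cooperators are cores. So exactly those who see a core cooperate next, and the width becomes $\max(k-2\rho+2,0)\le3$. In particular, widths 2 and 3 vanish in one step. A band of width 1 consists of lone defectors, and its width evolves as $1\to2\rho+1\to3\to0$. ∎

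### 4.4 Complete invasion of rare cooperators

**Theorem 2.** *There is an absolute constant $\rho_0$, and for each $\rho\ge\rho_0$ a number $p_0(\rho)>0$, with the following property. In the basic game with $M=\Diamond_\rho$ and $4R>3T+P$, cooperators take over almost surely from a random start with any frequency $0<p<p_0(\rho)$.*

*Proof.* We verify the hypothesis of Lemma 5. Put
$$\ell=\lceil\kappa p^{-m/2}\rceil,\qquad \tau=\lceil2\ell/\rho\rceil .$$
The constants will be chosen in the order $\kappa$, $n_0$, $\rho_0\ge30$, $p_0$. We take $p_0$ so small that $40(\rho+1)\le\tau\le3\ell/\rho$.

*Step 1: a typical initial state.* Fix a block and a site $o$ in it, and let $U=o+\Diamond_{20\ell}$. Divide $C_0\cap U$ into clusters by linking sites at distance at most $10\rho$. Call the block *good* if the following conditions hold.

- (G1) Every cluster has at most $m$ sites.
- (G2) Every site of $o+\Diamond_{4\ell}$ lies within distance $\ell$ of the center of a cluster that is a germ.
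- (G3) At most $n_0$ clusters are germs.
- (G4) Any two of their centers satisfy $|\sigma\cdot(g-g')|>7\tau$ for all $\sigma\in\{-1,1\}^2$.

For fixed $\kappa$ and $\rho$, (G1) fails with probability $O(\ell^2p^{m+1})=O(p)$.

For (G2), cover $o+\Diamond_{4\ell}$ by 300 squares of side $\lfloor\ell/2\rfloor$ inside $U$. Each contains at least $\ell^2/49$ disjoint translates of a germ. With probability at least $1-300e^{-\kappa^2/49}$, each square contains a fully cooperating translate. Under (G1), such a translate is a whole cluster.

The expected number of germs is at most $4|U|p^m=O(\kappa^2)$. The expected number of pairs violating (G4) is $O(\ell^3\tau p^{2m})=O(\kappa^4/\rho)$. The implied constants in these two bounds are absolute.

We can therefore choose absolute constants $\kappa$, $n_0$, $\rho_0$, and then $p_0(\rho)$, so that a block is good with probability at least $1-\delta$. Blocks at mutual distance greater than $100\ell$ are good independently.

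*Step 2: confinement to strips.* Let the block be good. Consider the horizontal and vertical lines through the germ centers, together with all lines
$$\{y:\ \sigma\cdot(y-g)=\sigma'\cdot(y-g')\},\tag{3}$$
where $g\ne g'$ are centers and the sign vectors $\sigma,\sigma'$ differ in exactly one coordinate. These are at most $n=10n_0^2$ lines, all horizontal or vertical. We claim that every $x\in o+\Diamond_{4\ell}$ at distance greater than $7\tau$ from all of them cooperates at time $\tau$.

Sites outside $U$ cannot affect $x$ by that time. The clusters do not interact during the first three generations, by the end of which all except the germs have died. So we may assume that $C_0$ consists of the germs alone.

Let $d\le\ell$ be the distance from $x$ to the nearest center. Call a germ *relevant* if its center is within $d+7\tau$ of $x$. Write $|x-g|=\sigma_g\cdot(x-g)$ with a sign vector $\sigma_g$. For two relevant germs these distances differ by at most $7\tau$. Their sign vectors cannot be equal, by (G4). Nor can they differ in exactly one coordinate, since $x$ would then be within $3.5\tau$ of a line (3). Hence there is either one relevant germ, or there are two with opposite sign vectors.

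In both cases we find a time $t$ with
$$r(t)\le d+3.6\,\tau\tag{4}$$
at which the relevant germs, evolving alone, make all of $x+\Diamond_{2\tau}$ cooperate.

For one germ, take the first $t$ with $r(t)\ge d+2\tau$ and use Lemma 6.

For two germs, let $\Delta=|g-g'|$. The set $x+\Diamond_{7\tau}$ meets no horizontal or vertical line through a center, so $|y-g|+|y-g'|=\Delta$ throughout this set. In particular $\Delta\le2d+7\tau$, while $\Delta>7\tau$ by (G4). The two diamonds grow independently up to the first time $t'$ with $\Delta-2r(t')\le2\rho+2$. By minimality, $\Delta-2r(t')>4$. At time $t'$, the configuration on $x+\Diamond_{7\tau}$ thus agrees, up to symmetry, with a band as in Lemma 7. So $x+\Diamond_{2\tau}$ cooperates at time $t=t'+4$. Moreover $r(t)\le\Delta/2+4\rho$, which gives (4).

Since $d\le\rho\tau/2$ and $\rho\ge30$, (4) implies $t\le0.7\tau$. A germ can influence $x+\Diamond_{2\tau}$ at time $t$ only if the distance from its center to $x$ is at most
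$$2\tau+(\rho+1)t+1=2\tau+r(t)+2t\le d+7\tau .$$
Therefore $x+\Diamond_{2\tau}\subset C_t$ also holds when all germs are present. As $\tau-t\ge0.3\tau\ge12(\rho+1)$, Proposition 3 gives $x\in C_\tau$. This proves the claim.

*Step 3: removal of the strips.* Apply Lemma 4 with $W=7\tau$. At time $t_*=(1+7c_n)\tau$ there is no defector in $o+\Diamond_{4\ell-14c_n\tau}$. Since $c_n$ does not depend on $\rho$, we may require $\rho_0\ge21c_n$. This diamond then has radius at least $2\ell$ and contains the block. So every good block is free of defectors at time $t_*$, and Lemma 5 applies. ∎

For every $\rho\ge3$, Lemma 5 with $t_*=0$ also gives takeover under (a) when $p$ is close enough to 1.

## 5 Square update neighborhoods and larger groups

For $M=\Box_\rho$ and a smaller range of payoffs, a much stronger statement holds. We prove it for general partners.

Let $x$ play with $x+v$ with weight $\omega(v)\ge0$, where $\omega$ has finite support, $\omega(0)=0$ and $\sum_v\omega(v)=1$. If its cooperating partners have total weight $f$, it earns $fR+(1-f)S$ as a cooperator and $fT+(1-f)P$ as a defector.

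Let $N$ consist of $0$ and the support of $\omega$. We assume that $N\supset\Diamond_1$. We also assume that $N$ is *solid*: if $v\in N$ and $|v_i'|\le|v_i|$ for $i=1,2$, then $v'\in N$. Let $h$ be the least integer with $N\subset\Box_h$, and let $\lambda$ be the smallest positive weight.

The basic game has $h=1$ and $\lambda=1/4$. In the true 5-person game of [2], an agent plays twice with each of the eight surrounding agents and once with each of the four agents two steps away along the axes. So $N=\Diamond_2$, $h=2$ and $\lambda=1/20$.

We assume that
$$R>(1-\lambda)T+\lambda P,\qquad \lambda T+(1-\lambda)P>(1-\lambda)R+\lambda S.\tag{5}$$
These inequalities define a nonempty open set of strict PDs: take $T$ slightly above $R$, and $S$ low. For the basic game they are (a) and $T+3P>3R+S$. An example is $\{R;S;T;P\}=\{3;0;3.2;2\}$, which lies in region D of [2].

**Theorem 3.** *Let the partners be as above, let $M=\Box_\rho$ with $\rho\ge2h+1$, and assume (5). If $\Box_{2\rho+h}\subset C_0$, then*
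$$\Box_{\lfloor t/3\rfloor}\subset C_t\quad\text{for all }t,$$
*whatever the initial state elsewhere. From a random start with any frequency $p>0$, cooperators take over almost surely. The probability that a given agent defects at some time $\ge t$ is at most $Ae^{-ct^2}$, with constants $A,c>0$ depending on $p,\rho,h$.*

For the basic game with $\rho=3$, a single $15\times15$ block thus suffices.

By the first inequality in (5), Lemma 1 holds with the same proof. The second inequality adds the following rule:

$$\text{An agent who sees no core defects in the next generation.}\tag{6}$$

Indeed, such an agent is not itself a core, so it sees a defector. If it also sees a cooperator, then it sees a defector with a cooperating nearest neighbor. By (5), this defector beats every cooperator who is not a core.

**Lemma 8.** *Under the assumptions of Theorem 3, let $z\in L_{t+2}$ and $w=z-(\rho,\rho)$. If $w+N\subset Z_t$, then some $y\in L_t$ satisfies $-2\rho-h\le y_i-z_i\le-1$ for both $i=1$ and $i=2$.*

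*Proof.* Take $z=0$. By Lemma 1(iii), $M$ contains no core at time $t+1$. In particular $w$ is not a core, so by Lemma 1(ii) there is a $y\in L_t$ with $w\in F:=y+M+N$. This gives the lower bounds on $y_i$.

By Lemma 1(i), $F$ contains no core at time $t+1$. Since $N$ is solid,
$$x\in F\iff\big((|x_1-y_1|-\rho)^+,\ (|x_2-y_2|-\rho)^+\big)\in N,\tag{7}$$
where $a^+=\max(a,0)$. Suppose that $y_1\ge0$. The case $y_2\ge0$ is symmetric. We find a partner of $0$ who defects at time $t+2$, which is a contradiction.

If $y_2\le-1$, let $x=(i,-\rho-1)$ with $|i|\le\rho$. Both entries in (7) are no larger for $x$ than for $w$, so $x\in F$. The agent $-e_2$ thus sees only sites of $M\cup F$, and it defects by (6).

If $y_2\ge0$, then (7) for $w$ says that $y\in N$. If $y\ne0$, then $y$ is a partner of $0$ and defects by Lemma 1(i). If $y=0$, the agent $e_1$ sees only sites of $F$ and defects by (6). ∎

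*Proof of Theorem 3.* Put $j_t=2\rho+h+\lfloor t/3\rfloor$ and $j_{-1}=j_0$. We prove
$$\mathrm A_t:\ \ L_t\cap\Box_{j_t}=\emptyset,\qquad \mathrm B_t:\ \ \Box_{j_{t-1}-\rho}\subset C_t .$$
Statements $\mathrm A_0$ and $\mathrm B_0$ are clear, and $\mathrm A_1$ follows from $Z_0\supset\Box_{j_0-h+\rho}$.

Assume $\mathrm A_t$ and $\mathrm B_t$, and write $j=j_{t-1}$. Then $Z_t\supset\Box_{j-h}\supset\Box_{j_t-\rho}$. No agent in the last square sees a lone defector, which gives $\mathrm B_{t+1}$.

Suppose that $z\in L_{t+2}\cap\Box_{j+1}$. After reflections, $z_1,z_2\ge0$. The coordinates of the sites in $z-(\rho,\rho)+N$ lie between $-\rho-h$ and $j+1-\rho+h$. Since $j\ge2\rho+h$ and $\rho\ge2h+1$, these sites belong to $\Box_{j-h}\subset Z_t$. Lemma 8 then gives a site of $L_t\cap\Box_j$, contrary to $\mathrm A_t$. As $j_{t+2}\le j+1$, this proves $\mathrm A_{t+2}$ and completes the induction.

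For a random start, the origin cooperates at all times $\ge t$ if some translate of $\Box_{2\rho+h}$ centered in $\Box_{\lfloor t/3\rfloor}$ cooperates initially. There are of order $t^2$ disjoint translates of this kind, and each cooperates independently with a fixed positive probability. This gives the bound and the takeover. ∎

The proof also applies to the nearest-neighbor game on the line $\mathbb Z$, where only the last case of Lemma 8 occurs. There $\lambda=1/2$, and the second inequality in (5) holds for every PD. So on the line, $\rho\ge3$ and $2R>T+P$ give takeover from every $p>0$.

## 6 Dynamics with mutations

After each update, let every agent independently, with probability $\varepsilon>0$, replace its action by the outcome of a fair coin toss.

**Theorem 4.** *(i) Consider the basic game with $M=\Diamond_\rho$, $\rho\ge3$ and $4R>3T+P$, started from full cooperation. Then*
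$$\lim_{\varepsilon\to0}\ \sup_t\ \Pr(0\in D_t)=0 .$$
*(ii) With the partners, update neighborhood and payoffs of Theorem 3,*
$$\lim_{\varepsilon\to0}\ \limsup_{t\to\infty}\ \sup_{C_0}\ \Pr(0\in D_t)=0 .$$

*Proof.* We use the following case of Toom's stability theorem [12]. Let $J_-$ and $J_+$ be finite nonempty subsets of $\mathbb Z^2$ whose first coordinates are negative and positive, respectively. No site is marked at step $0$. Site $i$ is marked at step $n$ if there is an error at $(i,n)$, or if both $i+J_-$ and $i+J_+$ contain a site marked at step $n-1$. If errors occur independently with probability $\gamma$, then the probability of a mark tends to $0$ with $\gamma$, uniformly in $n$.

The same holds for errors with a fixed finite range of dependence. By [13], they are dominated by independent errors whose probability tends to $0$ with $\gamma$.

We index the blocks of a square tiling by $i$ and let one step last $\tau$ generations. An error at $(i,n)$ is a mutation in the period $((n-1)\tau,n\tau]$ that is close enough to influence block $i$ at time $n\tau$. These errors have probability $O(\varepsilon)$ and a fixed range of dependence.

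(i) Take blocks of side $\ell=12(\rho+1)$, let $\tau=4\ell$, and put $J_\pm=\{i:1\le\pm i_1\le8,\ |i_2|\le8\}$. By Proposition 3 and induction, a block that contains a defector at time $n\tau$ is marked. A defector at an intermediate time requires a nearby marked block at the preceding step, or a nearby mutation since then. This proves (i).

(ii) Take translates of $\Box_r$ as blocks, where $r=2\rho+h$. Let $\tau=3(3r+1)$ and $J_\pm=\{\pm e_1\}$. By Theorem 3, block $i$ cooperates fully at step $n$ if there is no error at $(i,n)$ and one of the blocks $i\pm e_1$ cooperates fully at step $n-1$.

Explore backward from $V_n=\{0\}$ by setting
$$V_{k-1}=\{i\pm e_1:\ i\in V_k,\ \text{no error at }(i,k)\}.$$
Then $V_0$ is empty exactly if $(0,n)$ is marked. If some block of $V_k$ cooperates fully at step $k$, so does block $0$ at step $n$.

The set $V_k$ depends only on mutations after time $k\tau$. Condition on these, and suppose that $k\ge1$ and $V_k\neq\emptyset$. The mutations at time $k\tau$ make the leftmost block of $V_k$ cooperate fully with probability $\alpha=(\varepsilon/2)^{(2r+1)^2}$. Hence, for every initial state,
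$$\Pr(0\in D_{n\tau})\le\Pr\big((0,n)\text{ is marked}\big)+(1-\alpha)^n .$$
For general $t$, restart the process at time $t\bmod\tau$. Letting $t\to\infty$ and then $\varepsilon\to0$ proves (ii). ∎

## 7 Conclusion

We have kept the strict one-shot PD and plain imitation of the best, and changed only how far the agents look. This adds a regime in which defectors disappear.

For the basic game with diamond-shaped update neighborhoods, full cooperation eliminates every finite group of defectors exactly when $\rho\ge3$ and $4R>3T+P$. Including the second nearest neighbors, as suggested in [2], corresponds to $\rho=2$ and falls one step short. For large $\rho$, the same payoff condition lets sufficiently rare cooperators take over the lattice. For squares with $\rho\ge2h+1$ and payoffs satisfying (5), cooperators take over from every positive random initial frequency. With rare mutations they then become almost universal even if nobody cooperates at first.

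Several questions remain open. Our constant $\rho_0$ is very large, and we do not know whether Theorem 2 holds for $\rho=3$ or for intermediate initial frequencies. We have shown that (a) is necessary for eliminating a single defector, but not that it is necessary for takeover from a random start. Finally, the proofs rely on simultaneous updating, and asynchronous spatial games can behave very differently [14].
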